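# Condition-Free Linear Convergence From Logarithmically Many Factorizations in a Variable-Metric Extension of Progressive Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progressive decoupling alternates between separate proximal subproblems and a linear system that coordinates them. Its metric can be varied, but each change calls for a new factorization of that system. We show that very few changes suffice for linear convergence at a rate that involves no condition number. Consider any solvable problem in $n$ variables having maximal monotone blocks of dimension at most $d$ and an affine monotone coupling. An extension of the method brings the residual down to $\varepsilon$ times the initial distance to the solution set with at most $\lceil 6\log_2(2/\varepsilon)\rceil$ factorizations and $O(\sqrt{dn}\log(1/\varepsilon))$ solves with the factored matrices. Neither metric subregularity nor an interior point is assumed. For linear programming, convex quadratic programming and monotone linear complementarity, where $d=1$, this matches the number of linear solves in path-following methods and removes the factor $\sqrt n$ from their number of factorizations. For bounded $d$, the remaining expected work per digit of accuracy is of the order of $n^2$ arithmetic operations and $n^{3/2}$ block subproblems, up to powers of $\log n$. The analysis is in exact arithmetic, and its constants are large.

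**Keywords:** *maximal monotone mappings, proximal point algorithm, progressive decoupling, variable metric, matrix factorizations, linear convergence, linear and quadratic programming*

## 1 Introduction

Many problems of optimization and equilibrium consist of small nonlinear pieces held together by linear relations. Let $\mathbb R^n=\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_m}$, let $d=\max_j n_j$, and let $T(x)=T_1(x_1)\times\cdots\times T_m(x_m)$ with every $T_j$ maximal monotone. Let $\mathcal L\subset\mathbb R^n\times\mathbb R^n$ be an $n$-dimensional affine set such that $\langle x'-x,y'-y\rangle\le0$ for all $(x,y)$ and $(x',y')$ in $\mathcal L$. The problem is to

$$\text{find } (x,y)\in\mathcal L \text{ with } y\in T(x). \tag{1.1}$$

When $\mathcal L=\mathcal S\times\mathcal S^\perp$ for a subspace $\mathcal S$, this is the linkage problem addressed by Spingarn's method of partial inverses [22] and Rockafellar's progressive decoupling algorithm [20]. The case $d=1$ already contains linear and convex quadratic programming, monotone linear complementarity, and separable convex minimization under linear constraints.

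Methods of this kind choose a block-diagonal matrix $M$ with $M+M^\top$ positive-definite, which fixes their metric. They then alternate between the *block subproblems*

$$\text{find } x_j \text{ with } M_jx_j+T_j(x_j)\ni b_j \tag{1.2}$$

and the linear system

$$\text{find } (x,y)\in\mathcal L \text{ with } M^\top x-y=b. \tag{1.3}$$

We will access $\mathcal L$ only through (1.3). Each matrix $M$ used there counts as one *factorization*, and each right side $b$ as one *solve*. The two are counted separately because a factorization is usually far more expensive than a solve.

The link with the proximal point algorithm [19] comes from the coordinates $u=x+y$ and $v=x-y$. In them, $\operatorname{gph}T$ is described by $v=N^0(u)$ and $\mathcal L$ by $u=C^0(v)$, with $N^0$ and $C^0$ nonexpansive. Put $\Phi=C^0\circ N^0$. The pairs

$$z=\tfrac12\big(u+\Phi(u)\big),\qquad w=\tfrac12\big(u-\Phi(u)\big),\qquad u\in\mathbb R^n, \tag{1.4}$$

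form the graph of a maximal monotone mapping $\widehat T$. This is the splitting operator of Eckstein and Bertsekas [6], which in the linkage case is the partial inverse. The set $Z=\widehat T^{-1}(0)$ consists of the sums $x+y$ over the solutions to (1.1). The vector $w$ serves as the *residual*, because the pair $(x,y)\in\operatorname{gph}T$ with $x+y=u$ has $(x-w,y-w)\in\mathcal L$. Progressive decoupling with $M=I$ is the proximal point algorithm for $\widehat T$ with proximal parameter $c=1$.

Rockafellar [21] developed a variable-metric proximal point algorithm in order to let the blocks have their own adjustable parameters. Assuming that the logarithmic changes in the metric are summable, he obtained the linear rate $a/\sqrt{a^2+c^2}$, where $a$ is the modulus of metric subregularity in the limiting metric. Li, Rockafellar and Sun [12] have carried that theory over to semidefinite metrics. But the modulus can be huge or infinite, and the theory does not say how to choose the metric. Adaptive rules have been studied, for instance in [13] and [24]. The question here is how much can be guaranteed on every problem, and at the price of how many factorizations.

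Our main result, Theorem 3.2, assumes only that $Z\ne\emptyset$. From any $z^0$ it produces a residual $\|w\|\le\varepsilon\operatorname{dist}(z^0,Z)$ with

$$O\big(\log(1/\varepsilon)\big)\ \text{factorizations}\qquad\text{and}\qquad O\big(\sqrt{dn}\,\log(1/\varepsilon)\big)\ \text{solves}, \tag{1.5}$$

where the constants are universal. In particular, the number of factorizations does not depend on the dimension.

Earlier bounds known to us achieve one of the counts in (1.5) at the expense of the other, even in linear programming. Path-following methods [18], [15] take on the order of $\sqrt n$ solves per digit, each with a new factorization. Karmarkar's partial updating [10], as used by Gonzaga [7], replaces those factorizations by on the order of $n$ rank-one corrections per digit, each costing a solve in the present accounting. The metric can also be left fixed while a cutting-plane method [11] is applied to $\Phi$. That takes on the order of $n$ solves and $n^3$ further operations per digit. No deterministic method that merely evaluates a fixed nonexpansive mapping can, in the worst case, get below the order of $\min\{n,1/\varepsilon\}$ evaluations [16]. Excellent arithmetic bounds have been obtained by maintaining an inverse or a factorization from the inside, for dense matrices in [4] and for matrices with small separators in [5]. We claim no improvement on those bounds in their settings. The counts in (1.5) hold for whatever linear solver is at hand.

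The closest algorithms in outline are the projection and rescaling methods of Chubanov [3] and of Peña and Soheili [17] for conic feasibility, from which we take the principle that a stalled iteration reveals how to rescale. For the orthant, [17] rescales one coordinate after $O(n^{3/2})$ projections and measures progress by a product of $n$ coordinates. Hoberg and Rothvoss [8] rescale many directions at once, and Xiong and Freund [23] rescale by barrier Hessians. Another idea we borrow is to single out the few coordinates that grow too large and bound their number by an energy argument. It comes from the maximum flow algorithm of Christiano, Kelner, Mądry, Spielman and Teng [2]. Explicit treatment of a few troublesome directions also saves matrix-vector products in [9].

Our algorithm runs in cycles, each having one factorization. Within a cycle it performs progressive decoupling on slightly smoothed blocks. A block whose iterate travels too far is thereafter treated implicitly, through a small auxiliary problem that requires no new factorization. At the end, every block is rescaled according to the average slope observed in it. The key is to measure the error by the *sum* of the block errors in the current metric. A bound on that sum is halved by a cycle of length $O(\sqrt{dn})$.

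The scope has several limits. Monotonicity is global, and we prove no counterpart to the localization in [21, Section 3]. Arithmetic and the solutions to (1.2) and (1.3) are exact. Smoothing a block takes two subproblems when $d=1$, but a number that grows like $d^{O(d)}$ in general. The auxiliary problems call on their few blocks repeatedly, so (1.5) does not count rounds of subproblems. Finally, since $n+1$ solves determine $\mathcal L$, the counts should be read together with the bound on all other work. For bounded $d$ that bound is nearly quadratic in $n$ per digit.

Section 2 describes and analyzes one cycle. Section 3 combines cycles to execute a proximal point step for $\widehat T$ with arbitrarily large $c$, at a cost logarithmic in $c$, and derives (1.5) and linear convergence from that.

## 2 Contraction through a single change of metric

The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. For block vectors we also use $\|u\|_1=\sum_j\|u_j\|$ and $\|u\|_\infty=\max_j\|u_j\|$.

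It is convenient to specify a metric through coordinates. A *frame* is a choice, for each block, of an invertible linear mapping $(x_j,y_j)\mapsto(u_j,v_j)$ of $\mathbb R^{n_j}\times\mathbb R^{n_j}$ such that

$$\|u_j\|^2-\|v_j\|^2=4\langle x_j,y_j\rangle. \tag{2.1}$$

The *standard* frame is $u=x+y$, $v=x-y$. For a scalar block with proximal parameter $r_j>0$, the frame is

$$u_j=r_j^{1/2}x_j+r_j^{-1/2}y_j,\qquad v_j=r_j^{1/2}x_j-r_j^{-1/2}y_j. \tag{2.2}$$

**Proposition 2.1** (the problem as seen in a frame)**.** *In any frame, $\operatorname{gph}T_j$ is described by $v_j=N_j(u_j)$ with $N_j$ nonexpansive on $\mathbb R^{n_j}$, and $\mathcal L$ by $u=C(v)$ with $C$ affine and nonexpansive on $\mathbb R^n$. The frame determines a block-diagonal matrix $M$, with $M+M^\top$ positive-definite, such that evaluating $N_j$ is a subproblem (1.2) and evaluating $C$ is a solve (1.3).*

**Proof.** At a pair $(0,y_j)$, (2.1) gives $\|u_j\|=\|v_j\|$, so neither vanishes unless $y_j=0$. Hence $u=Q(Mx+y)$ and $v=Q'(M'x-y)$ with block-diagonal matrices, $Q$ and $Q'$ being invertible. At $(x,-Mx)$ with $x\ne0$, (2.1) gives $4\langle x,Mx\rangle=\|v\|^2>0$. Polarizing (2.1) at $(x,-Mx)$ and $(x',M'x')$ gives $M'=M^\top$.

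The mapping $M_j+T_j$ is maximal monotone and strongly monotone, so exactly one point of $\operatorname{gph}T_j$ has any prescribed $u_j$. By (2.1), monotonicity says that $N_j$ is nonexpansive. Similarly, $\|u'-u\|\le\|v'-v\|$ on $\mathcal L$. The coordinate $v$ is therefore one-to-one on $\mathcal L$, and it is onto because $\dim\mathcal L=n$. □

The information for changing the frame will come from spherical means. For a nonexpansive mapping $N$ on $\mathbb R^\nu$ and $\xi$ uniformly distributed on the sphere of radius $\sqrt\nu$, let

$$\bar N(s)=\mathbb E\,N(s+\xi),\qquad \bar G(s)=\mathbb E\big[N(s+\xi)\,\xi^\top\big]. \tag{2.3}$$

The next estimate says that if the mean brings $s$ hardly any closer to a distant point of the graph, then that point lies near an affine set which can be read off from $\bar G(s)$.

**Proposition 2.2** (information carried by a spherical mean)**.** *Let $v^*=N(u^*)$ and, for any $s$, put*

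$$p=s-u^*,\quad q=\bar N(s)-v^*,\quad g=\|p\|^2+\nu-\|q\|^2,\quad h=\|p\|+\|q\|,$$

$$e=\|p-\bar G(s)^\top q\|+\|q-\bar G(s)p\|.$$

*Then $g\ge0$, so that $\|q\|\le\|p\|+\sqrt\nu$, and*

$$e\le2\sqrt\nu+4g^{1/4}h^{3/4};\qquad\text{moreover } e\le2+2g \text{ if } \nu=1. \tag{2.4}$$

**Proof.** Write $\bar G=\bar G(s)$. By the divergence theorem, $\bar G$ is the average of the Jacobian of $N$ over the ball of radius $\sqrt\nu$ around $s$. Hence $\|\bar G\|\le1$. Let $\eta=N(s+\xi)-\bar N(s)$ and $Y=\langle p,\xi\rangle-\langle q,\eta\rangle$. Nonexpansivity gives $\|q+\eta\|^2\le\|p+\xi\|^2$, which implies $Y\ge-g/2$. Since $\mathbb EY=0$ and $\mathbb E\,\xi\xi^\top=I$, we obtain

$$g\ge0,\qquad \mathbb E|Y|\le g,\qquad \mathbb E[Y\xi]=p-\bar G^\top q.$$

As a function of $\xi$, $Y$ has Lipschitz constant $h$. For $\nu\ge2$, the Poincaré inequality on the sphere gives $\mathbb EY^2\le\nu h^2/(\nu-1)\le2h^2$. For $\nu=1$ we have $\mathbb EY^2\le h^2$ directly. Also $\mathbb E\langle p,\xi\rangle^4\le3\|p\|^4$. Hölder's inequality therefore yields

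$$\langle p,p-\bar G^\top q\rangle=\mathbb E\big[Y\langle p,\xi\rangle\big]\le(\mathbb E|Y|)^{1/2}(\mathbb EY^2)^{1/4}\big(\mathbb E\langle p,\xi\rangle^4\big)^{1/4}\le2g^{1/2}h^{3/2}.$$

Because $\|\bar G\|\le1$, the square of each of the two terms of $e$ is at most

$$\|p\|^2+\|q\|^2-2\langle q,\bar Gp\rangle=\|q\|^2-\|p\|^2+2\langle p,p-\bar G^\top q\rangle\le\nu+4g^{1/2}h^{3/2}.$$

This proves the first bound in (2.4).

If $\nu=1$, the two values of $Y$ are $\pm(p-\bar Gq)$, so $|p-\bar Gq|\le g/2$. Then $(1-|\bar G|)|q|\le|q|-|p|+g/2\le1+g/2$. The identity $q-\bar Gp=(1-\bar G^2)q-\bar G(p-\bar Gq)$ gives $|q-\bar Gp|\le2+3g/2$, and the second bound follows. □

A cycle aims at a contraction factor $\gamma\in(0,\frac12]$. Its parameters are

$$\kappa=\begin{cases}(\gamma/32)^2&\text{if } d=1,\\ (\gamma/32)^8&\text{if } d>1,\end{cases}\qquad \tau=\frac{16}{\gamma},\qquad D=\frac n\kappa,\qquad H=\sqrt{dn},\qquad \Theta=\frac H\kappa. \tag{2.5}$$

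Its input is a frame, a *center* $u^\circ$ and a number $\Delta>0$, such that some solution to (1.1) has coordinates $(u^*,v^*)$ with

$$\|u^\circ-u^*\|_1\le\Delta. \tag{2.6}$$

For the duration of the cycle we replace $u$ by $(D/\Delta)(u-u^\circ)$ and $v$ by $(D/\Delta)v$, keeping the names $N_j$ and $C$. These mappings remain nonexpansive, and (2.6) becomes $\|u^*\|_1\le D$.

To make the means into finite sums, fix a $(\kappa/4)$-net with at most $(1+8\sqrt{n_j}/\kappa)^{n_j}$ points on the sphere for block $j$. Let $[\xi]$ be a net point nearest to $\xi$, and define

$$V_j(s_j)=\mathbb E\,N_j(s_j+[\xi]),\qquad G_j(s_j)=\mathbb E\big[N_j(s_j+[\xi])\,\xi^\top\big].$$

These take one block subproblem per net point. Each $V_j$ is nonexpansive, and since $\mathbb E|\langle\xi,b\rangle|\le\|b\|$,

$$\|V_j(s_j)-\bar N_j(s_j)\|\le\kappa/4,\qquad \|G_j(s_j)-\bar G_j(s_j)\|\le\kappa/4. \tag{2.7}$$

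For a scalar block there is no error: $V_j$ and $G_j$ are half the sum and half the difference of $N_j(s_j+1)$ and $N_j(s_j-1)$.

Let $s(u)$ be the proximal mapping of $\kappa\|\cdot\|_1$, which moves each block $u_j$ toward $0$ by $\min\{\kappa,\|u_j\|\}$. Define

$$F(u)=u-C\big(V(s(u))\big). \tag{2.8}$$

Without the smoothing and shrinking, $u\mapsto u-\frac12F(u)$ would be an ordinary progressive decoupling iteration in the given frame.

**The cycle.** Start from $a=0$. Repeat Steps 1 and 2 until the stepsizes $\theta$ add up to $\Theta$, and then perform Step 3.

*Step 1.* Let $J=\{j:\|a_j\|=H\}$. Find $u$ with

$$u_j=a_j\ \text{ for } j\notin J,\qquad \|F_J(u)\|\le\kappa/4, \tag{2.9}$$

where $F_J$ consists of the blocks of $F$ indexed by $J$. Record $s=s(u)$, $v=V(s)$ and $G_j=G_j(s_j)$.

*Step 2.* Put $f_j=F_j(u)$ for $j\notin J$ and $f_j=0$ for $j\in J$. Take the largest $\theta\le\frac12$ such that $\|a-\theta f\|_\infty\le H$ and the sum of the stepsizes does not exceed $\Theta$. Replace $a$ by $a-\theta f$.

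*Step 3.* Let "av" denote the average over the iterations with weights $\theta/\Theta$. In each block, omitting the index $j$, take a polar decomposition $\operatorname{av}G=U\Sigma$, with $U$ orthogonal and $\Sigma$ symmetric positive semidefinite. Define a point $(\hat u,\hat v)$ by

$$\begin{aligned}\hat u+U^\top\hat v&=\operatorname{av}\,[\,s+U^\top v\,],\\ \hat u-U^\top\hat v&=(I+\Sigma)^{-1}\operatorname{av}\big[(s-G^\top v)-U^\top(v-Gs)\big].\end{aligned} \tag{2.10}$$

Undo the normalization and pass to the coordinates

$$u^+=\frac{u+U^\top v}{2\tau}+\frac{\tau(u-U^\top v)}2,\qquad v^+=U\Big[\frac{u+U^\top v}{2\tau}-\frac{\tau(u-U^\top v)}2\Big]. \tag{2.11}$$

The new center is the $u^+$-coordinate of the point defined in (2.10).

The mapping (2.11) is invertible and has $\|u^+\|^2-\|v^+\|^2=\|u\|^2-\|v\|^2$, so it does produce a frame. For a scalar block in the frame (2.2), it divides $r_j$ by $\tau^2$ if the average slope $\operatorname{av}G_j$ is positive, and multiplies $r_j$ by $\tau^2$ if that slope is negative. Note also that a block which has entered $J$ stays there for the rest of the cycle.

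**Theorem 2.1** (contraction with one factorization)**.** *Suppose some solution to (1.1) satisfies (2.6). Then Step 1 is always feasible, and the cycle ends after at most $10\Theta$ iterations, with $|J|\le7\Theta/d$ throughout. It can be executed with one factorization and at most $17\Theta=17\sqrt{dn}/\kappa$ solves. Every solution that satisfies (2.6) at the start satisfies it for the new frame and center with $\gamma\Delta$ in place of $\Delta$.*

**Proof.** Fix such a solution and work in the normalized coordinates, so that $v^*=N(u^*)$, $u^*=C(v^*)$ and $\|u^*\|_1\le D$. We will often use $\kappa D=n$, $m\le n$ and $\kappa\le\frac12$.

*A basic inequality.* For any $u$ let $s=s(u)$. Let $p_j,q_j,g_j,h_j,e_j$ be the quantities of Proposition 2.2 for block $j$, and now write $g=\sum_jg_j$. Since $u-s$ is a subgradient of $\kappa\|\cdot\|_1$ at $s$,

$$\|p\|^2\le\|u-u^*\|^2+2\kappa\big(\|u^*\|_1-\|s\|_1\big)\le\|u-u^*\|^2+2n-2\kappa\|s\|_1.$$

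We also have $\|q\|^2=\|p\|^2+n-g$ and $\|q\|_1\le\|s\|_1+D+n$. By (2.7),

$$\|V(s)-v^*\|^2\le\|q\|^2+\tfrac\kappa2\|q\|_1+\tfrac{\kappa^2}{16}m\le\|q\|^2+\tfrac\kappa2\|s\|_1+n.$$

The nonexpansivity of $C$ gives $\|u-F(u)-u^*\|\le\|V(s)-v^*\|$. Combining these estimates, we get

$$g+\tfrac32\kappa\|s\|_1\le4n+2\langle F(u),u-u^*\rangle-\|F(u)\|^2\qquad\text{for all } u. \tag{2.12}$$

*Feasibility of Step 1.* Suppose $J\neq\emptyset$ and fix $u_j=a_j$ for $j\notin J$. The blocks outside $J$ contribute to the last two terms of (2.12) at most

$$\|a-u^*\|^2\le(\sqrt mH+D)^2\le D^4.$$

Moreover $\|s\|_1\ge\|u_J-u^*_J\|-2D$. Hence

$$2\langle F_J(u),u_J-u_J^*\rangle\ge\tfrac32\kappa\big(\|u_J-u_J^*\|-2D\big)-4n-D^4.$$

The right side is positive when $\|u_J-u_J^*\|=D^5$, because $\kappa\ge1/D$ and $D\ge2n$. By Brouwer's theorem, a continuous vector field that points outward on a sphere vanishes somewhere inside it. Thus

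$$F_J,\ \text{as a function of } u_J,\ \text{has a zero of norm at most } 2D^5. \tag{2.13}$$

*Summation over the iterations.* Let $u$ satisfy (2.9). Then

$$2\langle F_J(u),u_J-u_J^*\rangle\le\tfrac\kappa2\big(\|s\|_1+\kappa m+D\big)\le\tfrac\kappa2\|s\|_1+n.$$

Since $f$ vanishes on $J$, and $u=a$ outside $J$, (2.12) implies

$$g+\kappa\|s\|_1\le5n+2\langle f,a-u^*\rangle-\|f\|^2.$$

Multiplying by $\theta$ and using $\theta^2\le\theta$, we find

$$\theta\big(g+\kappa\|s\|_1\big)\le5n\theta+\|a-u^*\|^2-\|a-\theta f-u^*\|^2.$$

Sum this over the iterations up to any stage, and let $a$ and $J$ denote the values then reached. The last two terms telescope to

$$\|u^*\|^2-\|a-u^*\|^2=2\langle a,u^*\rangle-\|a\|^2\le2HD-|J|H^2.$$

This is where the confinement $\|a\|_\infty\le H$ pays off, by making the bound linear in $D$. Since $HD=n\Theta$, the result is

$$\sum\theta\big(g+\kappa\|s\|_1\big)+|J|H^2\le7n\Theta. \tag{2.14}$$

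*Counting.* From (2.14) and $H^2=dn$ we have $|J|\le7\Theta/d$. Every iteration other than the last either has $\theta=\frac12$ or enlarges $J$. There are consequently at most $2\Theta+7\Theta+1\le10\Theta$ iterations.

Compute $C(0)$ once. Whenever a block enters $J$, compute and store the corresponding columns of the linear part of $C$. This takes at most $7\Theta$ solves in total. In each iteration, one solve gives the value of $C$ at the vector that equals $V(s(a))$ outside $J$ and $0$ on $J$. From that value and the stored columns, $F(u)$ can be evaluated for every trial choice of $u_J$ with no further solve. The total is at most $16\Theta+2\le17\Theta$ solves, all in the same frame.

*Contraction.* By (2.14), $\operatorname{av}g\le7\kappa D$ and $\operatorname{av}\|s\|_1\le7D$. Therefore

$$\operatorname{av}\sum\nolimits_jh_j\le2\operatorname{av}\|p\|_1+n\le16D+n\le17D. \tag{2.15}$$

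Regard $U$, $\Sigma$ and $G$ as block-diagonal matrices, and put $\delta^\pm=(\hat u-u^*)\pm U^\top(\hat v-v^*)$. The first equation in (2.10), with (2.7) and (2.15), gives

$$\|\delta^+\|_1\le16D+n+\kappa m/4\le17D. \tag{2.16}$$

Because $\operatorname{av}G=U\Sigma$, we have the identity

$$\operatorname{av}\big[(u^*-G^\top v^*)-U^\top(v^*-Gu^*)\big]=(I+\Sigma)(u^*-U^\top v^*).$$

Together with the second equation in (2.10), it gives

$$\delta^-=(I+\Sigma)^{-1}\operatorname{av}\Big[\big(p-G^\top(v-v^*)\big)-U^\top\big((v-v^*)-Gp\big)\Big],$$

where each block of $(I+\Sigma)^{-1}$ has norm at most $1$.

If $d=1$, then $v-v^*=q$ and $G=\bar G$. The second bound in (2.4) yields

$$\|\delta^-\|_1\le\operatorname{av}\sum\nolimits_je_j\le2n+14\kappa D=16\kappa D.$$

If $d>1$, the errors in (2.7) add at most $(\kappa/4)(h_j+3)$ to $e_j$. The first bound in (2.4), Hölder's inequality over blocks and iterations, and (2.15) then yield

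$$\|\delta^-\|_1\le2n+4(7\kappa D)^{1/4}(17D)^{3/4}+5\kappa D\le\big(55\kappa^{1/4}+7\kappa\big)D\le56\kappa^{1/4}D.$$

By (2.5), in both cases $\|\delta^-\|_1\le56(\gamma/32)^2D$. According to (2.11) and (2.16), the error of the new center in the new frame, in normalized units, is at most

$$\frac{\|\delta^+\|_1}{2\tau}+\frac{\tau\|\delta^-\|_1}2\le\frac{17}{32}\gamma D+\frac{14}{32}\gamma D<\gamma D.$$

Multiplication by $\Delta/D$ finishes the proof. □

It remains to account for the auxiliary problems (2.9). For these we use the following result of Lee, Sidford and Wong [11]. Suppose a convex set $B\subset\mathbb R^k$ lies in a box of radius $R$ and is given by a separation oracle. Then one can find a point of $B$, or prove that $B$ contains no ball of radius $r$, with an expected $O(k\log(kR/r))$ oracle calls and $O(k^3\log^{O(1)}(kR/r))$ additional time.

**Theorem 2.2** (the remaining work in a cycle)**.** *In Theorem 2.1, let $\gamma=\frac12$ and let $d$ be bounded. Apart from its factorization, its solves and $m$ polar decompositions of order at most $d$, the cycle can be executed with an expected $O(n^{3/2}\log2n)$ block subproblems and $O(n^2\log^{O(1)}2n)$ arithmetic operations. The constants depend only on $d$.*

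**Proof.** The unknown $u_J$ in (2.9) has dimension $k\le7\Theta=O(\sqrt n)$. Let $B$ be the ball of radius $\kappa/8$ around the zero $\tilde u_J$ in (2.13). The mapping $I-F_J$ is nonexpansive, so

$$\langle F_J(u),u_J-\tilde u_J\rangle\ge\tfrac12\|F_J(u)\|^2.$$

If a trial point fails (2.9), then for every $u'_J\in B$,

$$\langle F_J(u),u_J'-u_J\rangle\le-\tfrac12\|F_J(u)\|^2+\tfrac\kappa8\|F_J(u)\|<0.$$

Each trial point is thus either acceptable or separated from $B$. Apply the cited method, halting at the first acceptable point. Since $R/r$ is polynomial in $n$, this takes an expected $O(\sqrt n\log2n)$ evaluations of $F_J$ and $O(n^{3/2}\log^{O(1)}2n)$ other operations.

One evaluation of $F_J$ takes $O(\sqrt n)$ block subproblems and $O(k^2)=O(n)$ operations. The rest of an iteration takes $O(n)$ block subproblems and $O(nk+n)$ operations. There are $O(\sqrt n)$ iterations. □

Randomization enters only through this choice of auxiliary solver, and it has no effect on the bounds in Theorem 2.1. The ellipsoid method could be substituted, making everything deterministic at a larger polynomial cost.

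## 3 Long proximal steps and linear convergence

Decomposition ordinarily provides the resolvent $(I+c\widehat T)^{-1}$ only for $c=1$. The cycles of Section 2 make every value of $c$ available. The accuracy reached is the relative part of the stopping criterion (1.16b) in [21], with error parameter $1/c$.

**Theorem 3.1** (proximal steps at logarithmic cost)**.** *For any $z^0\in\mathbb R^n$, $c\ge4$ and $\gamma\in(0,\frac12]$, one can compute a point $u$ whose pair $(z,w)\in\operatorname{gph}\widehat T$ in (1.4) satisfies*

$$\|cw+z-z^0\|\le c^{-1}\|z-z^0\|. \tag{3.1}$$

*Let $\ell=\lceil6\log c/\log(1/\gamma)\rceil$. If $c>\sqrt n$, this takes at most $\ell$ cycles, with at most $\ell$ factorizations and $17\ell\sqrt{dn}/\kappa+2$ solves. If $c\le\sqrt n$, it takes one factorization and $O(\sqrt n\log c)$ solves.*

**Proof.** Compute $\rho=\|z^0-\Phi(z^0)\|$. If $\rho=0$, take $u=z^0$. Otherwise put $\lambda=2/(c+1)$, noting that $\lambda\ge1/c$. Let $T'$ be the block-separable maximal monotone mapping described in the standard frame by

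$$v=N^0\big((1-\lambda)u'+\lambda z^0\big). \tag{3.2}$$

A block subproblem for $T'$ is again a block subproblem for $T$. Indeed, in standard coordinates the affine set $Mx+y=b$ has the form $u'=\Gamma v+b'$, where $\Gamma=(I+M)^{-1}(I-M)$, and $M+M^\top$ is positive-definite exactly when $\|\Gamma\|<1$. The substitution $u=(1-\lambda)u'+\lambda z^0$ only replaces $\Gamma$ by $(1-\lambda)\Gamma$ and changes $b'$.

The mapping $\Phi'(u')=\Phi((1-\lambda)u'+\lambda z^0)$ is a contraction with factor $1-\lambda$. Its fixed point $u^\sharp$ corresponds to the unique solution of (1.1) for $T'$ and $\mathcal L$. Since $\Phi'(z^0)=\Phi(z^0)$, we have $\|z^0-u^\sharp\|\le\rho/\lambda\le c\rho$.

We claim that it is enough to find $u'$ with

$$\|u'-u^\sharp\|\le\rho/(4c^2). \tag{3.3}$$

Take $u=(1-\lambda)u'+\lambda z^0$, form $(z,w)$ by (1.4), and let $\omega$ be the left side of (3.1). Direct substitution gives

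$$cw+z-z^0=\tfrac12(c-1)\big(u'-\Phi'(u')\big),$$

so $\omega\le c\|u'-u^\sharp\|\le\rho/(4c)$. The mapping $u\mapsto w$ in (1.4) is nonexpansive, $u=z+w$, and $c\|w\|\le\omega+\|z-z^0\|$. Hence

$$\tfrac12\rho\le\|w\|+\|u-z^0\|\le2\|w\|+\|z-z^0\|\le\tfrac12\omega+\tfrac32\|z-z^0\|.$$

It follows that $(4c-1)\omega\le3\|z-z^0\|$, which implies (3.1).

If $c\le\sqrt n$, then $\lceil c\log(4c^3)\rceil$ applications of $\Phi'$ to $z^0$ achieve (3.3) in the standard frame.

If $c>\sqrt n$, then $\|z^0-u^\sharp\|_1\le\sqrt m\,c\rho\le c^2\rho$. Run $\ell$ cycles for $T'$ and $\mathcal L$, starting from the standard frame with center $z^0$ and $\Delta=c^2\rho$, and multiplying $\Delta$ by $\gamma$ each time. By Theorem 2.1, the final center is within $\gamma^\ell c^2\rho\le c^{-4}\rho$ of the solution's $u$-coordinate in the final frame.

Let $(x',y')$ be the point of $\operatorname{gph}T'$ whose $u$-coordinate is that center, let $(x^\sharp,y^\sharp)$ be the solution, and put $u'=x'+y'$. The quantity $4\langle x'-x^\sharp,y'-y^\sharp\rangle$ can be calculated by (2.1) in any frame. In the final frame it is at most $c^{-8}\rho^2$. In the standard frame, by (3.2), it is at least

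$$\big(1-(1-\lambda)^2\big)\|u'-u^\sharp\|^2\ge c^{-1}\|u'-u^\sharp\|^2.$$

Thus $\|u'-u^\sharp\|\le c^{-7/2}\rho$, which gives (3.3). The two additional solves, for $\rho$ and for $(z,w)$, reuse the factorization of the first cycle. □

When $T_j=\partial f_j$ for a closed proper convex function $f_j$, its subproblems can be kept in the form of minimizing $f_j$ plus a convex quadratic. To see this, note that the mapping (3.2) is then a gradient in block $j$, so $T_j'$ is also a subgradient mapping by Moreau's characterization of proximal mappings [14]. In a frame $u=Ex+E^{-\top}y$, $v=Ex-E^{-\top}y$, the mapping $N_j$ is a gradient, and $\bar G_j$ is therefore symmetric. Replacing $G_j$ by its symmetric part preserves (2.7) and allows a symmetric $U$. Then (2.11) just replaces $E$ by $\tau^{-U}E$, so the matrices $M=E^\top E$ and $\Gamma$ stay symmetric.

**Theorem 3.2** (complexity without a condition number)**.** *Suppose (1.1) has a solution, and let $z^0\in\mathbb R^n$ and $\varepsilon\in(0,\frac12]$. Then one can compute $x,y,w$ with*

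$$y\in T(x),\qquad (x-w,y-w)\in\mathcal L,\qquad \|w\|\le\varepsilon\operatorname{dist}(z^0,Z), \tag{3.4}$$

*without knowing $\operatorname{dist}(z^0,Z)$, within either of the following budgets.*

*(a) At most $\lceil6\log_2(2/\varepsilon)\rceil$ factorizations and $O(\sqrt{dn}\log(1/\varepsilon))$ solves, with a universal constant. For bounded $d$, the remaining work is at most $O(\log(1/\varepsilon))$ times that in Theorem 2.2.*

*(b) When $n\ge2$ and $\varepsilon\ge n^{-\alpha}$, for any fixed $\alpha>0$ and $\delta>0$: at most $\lceil48(\alpha+1)/\delta\rceil$ factorizations and $O(n^\delta\sqrt{dn})$ solves, with a constant depending only on $\alpha$ and $\delta$.*

**Proof.** Let $(z,w)$ satisfy (3.1), and let $P=(I+c\widehat T)^{-1}$. This mapping is firmly nonexpansive with fixed point set $Z$, so $\|P(z^0)-z^0\|\le\operatorname{dist}(z^0,Z)$. Since $z=P(z+cw)$, (3.1) gives $\|z-P(z^0)\|\le c^{-1}\|z-z^0\|$. Hence $\|z-z^0\|\le(1-c^{-1})^{-1}\operatorname{dist}(z^0,Z)$. Using $c\ge4$, we conclude that

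$$\|w\|\le\frac5{3c}\operatorname{dist}(z^0,Z),\qquad \|z-\tilde z\|\le\frac{\|z^0-\tilde z\|}{1-c^{-1}}\ \text{ for all }\tilde z\in Z. \tag{3.5}$$

Apply Theorem 3.1 with $c=2/\varepsilon$, and take the pair $(x,y)\in\operatorname{gph}T$ with $x+y=u$. This gives (3.4).

For (a), choose $\gamma=\frac12$. For (b), choose $\gamma=\min\{\frac12,n^{-\delta/8}\}$. Then $1/\kappa\le2^{48}n^\delta$ and $\log c\le(\alpha+1)\log n$, so $\ell\le\lceil48(\alpha+1)/\delta\rceil$. □

Part (b) says that accuracy polynomial in $1/n$ needs only a bounded number of factorizations, at the price of an arbitrarily small increase in the exponent for the solves.

**Example 3.1** (linear and quadratic programming, and complementarity)**.** *Consider the problem*

$$\text{minimize }\ \tfrac12\langle x,Qx\rangle+\langle q,x\rangle\quad\text{subject to }\ Ax=b,\ x\ge0,$$

*where $Q$ is symmetric positive semidefinite, $A$ has full row rank, and an optimal solution exists. Suppose a matrix*

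$$\begin{bmatrix}Q+R&A^\top\\ A&0\end{bmatrix},\qquad R\ \text{diagonal and positive-definite}, \tag{3.6}$$

*can be factored at cost $W_{\rm fac}$, after which each right side costs $W_{\rm sol}$. Then the optimality conditions can be satisfied to the accuracy (3.4) at expected cost*

$$O\Big(\big(W_{\rm fac}+\sqrt n\,W_{\rm sol}+n^2\log^{O(1)}2n\big)\log(1/\varepsilon)\Big). \tag{3.7}$$

*The same holds for a solvable complementarity problem $0\le x\perp Qx+q\ge0$ with $Q+Q^\top$ positive semidefinite, the matrices to be factored being $Q+R$.*

**Detail.** Let every $T_j$ be the normal cone mapping of $[0,\infty)$. Then $d=1$, and a block subproblem takes $O(1)$ operations. For the first problem, take

$$\mathcal L=\{(x,y): Ax=b,\ Qx+q+y\in\operatorname{rge}A^\top\}.$$

This set has dimension $n$, and on it $\langle x'-x,y'-y\rangle=-\langle x'-x,Q(x'-x)\rangle\le0$. Problem (1.1) expresses the optimality conditions, and (1.3) has the matrix (3.6). For the second problem, take $\mathcal L=\{(x,-Qx-q):x\in\mathbb R^n\}$. Now apply Theorem 3.2(a). □

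These are the same matrices that a path-following method factors, but its standard bound has $\sqrt n\,W_{\rm fac}$ in place of the sum in (3.7). Whenever $W_{\rm fac}$ is at least of the order of $n^2$ and of $\sqrt n\,W_{\rm sol}$, a digit of accuracy costs no more than one factorization, up to logarithmic factors.

We return finally to the proximal point algorithm as an infinite process. Each of its steps starts again from the standard frame, and the metrics used inside the steps are not required to settle down as they are in [21].

**Theorem 3.3** (linear convergence at a rate set by the dimensions)**.** *Suppose (1.1) has a solution. From any $z^0$, generate $(z^{k+1},w^{k+1})$ by applying Theorem 3.1 at $z^k$ with $\gamma=\frac12$ and $c=c_k$, where $c_0=4$ and $c_{k+1}=c_k^2$. Once the first step is complete, let $(z(t),w(t))$ be the latest pair available after $t$ solves. Then $z^k$ converges to some $\bar z\in Z$, and for a universal constant $K$,*

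$$\|w(t)\|\le\tfrac52\operatorname{dist}(z^0,Z)\,\exp\Big(-\frac t{K\sqrt{dn}}\Big). \tag{3.8}$$

*Suppose in addition that $\operatorname{dist}(z,Z)\le a\|w\|^\mu$ for all $(z,w)\in\operatorname{gph}\widehat T$ near $(\bar z,0)$, with some $a<\infty$ and $\mu\in(0,1]$. Then, whatever the value of $a$,*

$$\limsup_{t\to\infty}\|z(t)-\bar z\|^{1/t}\le\exp\Big(-\frac\mu{K\sqrt{dn}}\Big). \tag{3.9}$$

*The additional assumption holds with $\mu=1$ under metric subregularity, and with some $\mu>0$ whenever the graphs of the mappings $T_j$ are semialgebraic.*

**Proof.** We have $\sum_kc_k^{-1}<\frac13$, so $\prod_k(1-c_k^{-1})^{-1}\le\frac32$. By (3.5),

$$\|z^{k'}-\tilde z\|\le\tfrac32\|z^k-\tilde z\|\quad(k'\ge k,\ \tilde z\in Z),\qquad \|w^{k+1}\|\le\frac5{2c_k}\operatorname{dist}(z^0,Z). \tag{3.10}$$

The sequence $z^k$ therefore has a cluster point $\bar z$, which lies in $Z$ because $\operatorname{gph}\widehat T$ is closed. Taking $\tilde z=\bar z$ in (3.10) shows that the whole sequence converges to it.

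Step $i$ takes at most $K_0\sqrt{dn}\log c_i$ solves, for a universal constant $K_0$. If step $k$ is the last one completed after $t$ solves, then

$$t\le K_0\sqrt{dn}\sum_{i=0}^{k+1}\log c_i\le4K_0\sqrt{dn}\log c_k.$$

With (3.10), this proves (3.8) for $K=4K_0$.

Next take $\tilde z$ in (3.10) to be the point of $Z$ nearest to $z^k$, and let $k'\to\infty$. This gives $\|z^k-\bar z\|\le\frac52\operatorname{dist}(z^k,Z)$. Under the additional assumption, $\|z^k-\bar z\|\le\frac52a\|w^k\|^\mu$ for all large $k$, and (3.9) follows from (3.8).

If the graphs of the $T_j$ are semialgebraic, so are $\operatorname{gph}\widehat T$ and $Z$. On the intersection of that graph with a closed ball around $(\bar z,0)$, the functions $\operatorname{dist}(z,Z)$ and $\|w\|$ are continuous and semialgebraic, and the first vanishes wherever the second does. The Łojasiewicz inequality [1, Corollary 2.6.7] states that a positive integer power of the first is then bounded by a constant multiple of the second. That is the required assumption. □
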